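# Convex Recovery of Tame Structured Signals via Difference-of-Convex Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Structured signals are often recovered by nonconvex methods, because good convex regularizers are known only for particular models. This paper shows that they exist for all tame models. Fix a function $\varphi(t,a)$, with $t\in\mathbb R^k$, that is definable in an o-minimal structure; for instance, any formula built from arithmetic, exponentials, logarithms and case distinctions. For arbitrary $a_1,\dots,a_n$, consider the signals $(\varphi(t,a_j))_{j\le n}$. We prove that one convex function recovers each fixed signal of this model, exactly and stably with high probability, once the number of Gaussian measurements exceeds $7k\ln n+C_\varphi$ by the usual square-root margin. No smoothness, separation or conditioning is assumed, and the factor $7$ cannot be replaced by a number below $2$. The main step is a proof that every Lipschitz definable function on $\mathbb R^k$ is a difference of two Lipschitz convex functions, uniformly in definable families. The results are applied to mix sparse signals with nonlinear group profiles and to signed mixtures without separation. The constant $C_\varphi$ is not explicit, and no efficient evaluation of the regularizer is claimed.

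**Keywords:** Convex regularization · Mix sparse structure · Difference of convex functions · O-minimal structure · Gaussian measurements

## 1 Introduction

A basic task in compressive sensing is to recover $\bar x\in\mathbb R^n$ from $b=A\bar x+\varepsilon$, where $A\in\mathbb R^{m\times n}$ has few rows. The signal is known to lie in a nonconvex model $\Sigma$ and in a closed convex set $\mathcal C$. Hu, Hu, Yang and Zhang [14] took for $\Sigma$ the mix sparse set
$$\mathcal M:=\{x:\|x\|_0\le s,\ \|x\|_{2,0}\le S\},$$
which limits both the number of nonzero entries and the number of nonzero groups. They motivated their hard thresholding method by the shortcomings of convex penalties, and it outperformed the sparse group Lasso in their experiments.

This raises a question about convexity itself. Given a model $\Sigma$ with few parameters, is there a convex function $R$ such that
$$\min_{x\in\mathcal C}\ R(x)\quad\text{s.t. }\|Ax-b\|\le\eta \tag{1}$$
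recovers the points of $\Sigma$ from few measurements?

Positive answers are known for particular models. They include atomic sets with enough symmetry [10], mix sparse vectors [8], and unions of subspaces, with bounds that involve condition numbers [20]. Convex recovery of mixtures with continuous parameters has relied on separation [9], positivity [21] or Hankel structure [7]. On the negative side, combining the norms of several simultaneous structures can be far from optimal [18]. The search for the best regularizer of a given model was formalized in [22]. General results are available for nonconvex decoders, on well-conditioned manifolds [3] and on ranges of Lipschitz maps [5]. To our knowledge, there is no exact convex recovery theorem for general curved and singular models.

We prove such a theorem for the *tame models*
$$\Sigma(\varphi;a):=\{(\varphi(t,a_1),\dots,\varphi(t,a_n)):t\in\mathbb R^k\}. \tag{2}$$
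Here $\varphi:\mathbb R^k\times\mathbb R^p\to\mathbb R$ is definable in an o-minimal structure, possibly discontinuous, and $a_1,\dots,a_n\in\mathbb R^p$ are arbitrary. Theorem 4.1 gives a convex $R$ whose Gaussian sample complexity is at most $7k\ln n+C_\varphi$ at every point of the model, including the singular ones. Proposition 4.1 shows that some tame models require $(2-o(1))k\ln n$ measurements for every convex $R$.

The main difficulty is exactness. Approximating a curved model by points or flat pieces gives bounds that diverge as the accuracy improves, and near a singularity the curvature is unbounded. We absorb all of this curvature into one Lipschitz convex function. The tool is Theorem 3.1: every Lipschitz definable function on $\mathbb R^k$ is a difference of Lipschitz convex functions. Difference-of-convex decompositions are known for smooth functions and for certain piecewise smooth ones [13, 17], but we know of none in this generality. An optimal transport argument then merges the convex functions built on different pieces of the model.

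The scope of the result is as follows. The guarantee holds for each fixed signal, as in [1, 10], and not for all signals simultaneously. The regularizer is shown to exist, but no algorithm is given. The constant $C_\varphi$ is independent of $n$ and of the $a_j$, but it may grow quickly with $k$ and with the complexity of $\varphi$. The bound is therefore informative for fixed $\varphi$ and large $n$.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $[n]:=\{1,\dots,n\}$, and $x_I$ for the subvector indexed by $I$. The standard Gaussian measure is $\gamma$, and $G\sim\gamma$. For a closed convex set $K$, the projection onto $K$ is $\Pi_K$, and
$$J(K):=\mathbb E\,\mathrm{dist}^2(G,K),\qquad J(\emptyset):=\infty .$$

Section 2 recalls definable families and introduces the convex complexity of a model. Section 3 proves the decomposition theorem. Section 4 contains the recovery theorem and the lower bound. Applications are given in Section 5, and conclusions in Section 6.

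## 2 Definable Families and Convex Complexity

### 2.1 Definable families

Fix an o-minimal expansion of the real field [12]. Examples are the semialgebraic sets and the sets definable with the exponential function [24]. A *definable family* is the collection of fibres of one definable set, and likewise for functions.

We use the following convention in Lemma 2.1, Section 3 and Lemma 4.1. All definable objects range over definable families. The letter $C$ and the words "boundedly many" refer to bounds that depend only on the given families, and not on their members.

The following facts hold uniformly in families.

- **(O1) Cell decomposition** [12, Chapters 3, 4 and 7]. A definable subset of $\mathbb R^k$ splits into boundedly many $C^2$ cells on which given definable functions are $C^2$. A cell of dimension $q$ is mapped diffeomorphically onto an open subset of $\mathbb R^q$ by a coordinate projection. With respect to a chosen coordinate, every cell is a graph, or a band between two graphs (possibly infinite), over a cell of $\mathbb R^{k-1}$. The frontier of a nonempty definable set has smaller dimension than the set.
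- **(O2) Definable choice** [12, Chapter 6]. A definable family of nonempty sets has a definable selection.
- **(O3) Quasi-convex decomposition** [15, Section 1]. A definable set splits into boundedly many definable pieces, in each of which any two points $x,y$ are joined by an arc of length at most $C\|x-y\|$.
- **(O4) Counting** [4]. Any $n$ members of a definable family of subsets of $\mathbb R^k$ give rise to at most $Cn^k$ membership patterns.

**Lemma 2.1.** *Let $\theta$ be a definable $C^1$ function on a cell $U\subseteq\mathbb R^q$, with differential of norm at most $C$. Then $U$ splits into boundedly many definable sets, on each of which $\theta$ agrees with a definable $C$-Lipschitz function on $\mathbb R^q$.*

*Proof.* On each piece $U'$ given by (O3), $\theta$ is $L$-Lipschitz with $L\le C$. Extend it by $x\mapsto\inf_{y\in U'}(\theta(y)+L\|x-y\|)$. □

### 2.2 Convex complexity

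**Definition 2.1.** For a nonempty set $\Sigma\subseteq\mathbb R^n$, a function $h:\Sigma\to\mathbb R$ and $x\in\Sigma$, let
$$\partial h(x):=\{g\in\mathbb R^n: h(y)\ge h(x)+\langle g,y-x\rangle\ \text{for all }y\in\Sigma\}.$$
The *convex complexity* of $\Sigma$ is $\kappa(\Sigma):=\inf_h\sup_{x\in\Sigma}J(\partial h(x))$.

Directly from the definition, $\kappa$ is monotone under inclusion, and
$$\kappa(\Sigma)\le n,\qquad \kappa(\Sigma\times\Sigma')\le\kappa(\Sigma)+\kappa(\Sigma'),\qquad \kappa(\Sigma\times\{0\})=\kappa(\Sigma). \tag{3}$$
The map $h\mapsto J(\partial h(x))$ is convex, because the subdifferential of a convex combination contains the same combination of the subdifferentials.

**Lemma 2.2.** *The following assertions hold.*

(i) *If every point of $\Sigma$ is the limit of a sequence $x_l\in\Sigma_l$, then $\kappa(\Sigma)\le\liminf_l\kappa(\Sigma_l)$. The infimum defining $\kappa(\Sigma)$ is attained, and $\kappa(\Sigma)$ is the supremum of $\kappa$ over the finite subsets of $\Sigma$.*

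(ii) *There is a convex $R:\mathbb R^n\to\mathbb R$ with $J(\partial R(x))\le\kappa(\Sigma)+1$ for all $x\in\Sigma$. If $\Sigma$ is closed under multiplication by real scalars, then $R$ can be chosen to be a norm.*

*Proof.* (i) A set $K$ with $J(K)\le M$ contains the point $\mathbb E\,\Pi_KG=\mathbb E(\Pi_KG-G)$, whose norm is at most $\sqrt M$. Hence $\sup_xJ(\partial h(x))\le M$ implies that $h$ is $\sqrt M$-Lipschitz.

Take functions $h_l$ on $\Sigma_l$ that are optimal up to $1/l$. Extend them to $\mathbb R^n$ with the same Lipschitz constants, and normalize them by $h_l(0)=0$. Along a subsequence realizing the lower limit, they converge locally uniformly to some $h$. If $x_l\to x\in\Sigma$, then every limit of vectors $g_l\in\partial(h_l|_{\Sigma_l})(x_l)$ lies in $\partial(h|_\Sigma)(x)$. Fatou's lemma gives $J(\partial(h|_\Sigma)(x))\le\liminf_l\kappa(\Sigma_l)$. For the other two claims, take $\Sigma_l=\Sigma$, or take increasing finite subsets with dense union.

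(ii) Let $h$ be optimal, write $\kappa:=\kappa(\Sigma)$, and put $K_x:=\{g\in\partial h(x):\|g\|\le\rho\}$. Since $\|\Pi_{\partial h(x)}g\|\le\sqrt\kappa+\|g\|$ for all $g$, a sufficiently large $\rho$ gives
$$J(K_x)\le\kappa+\mathbb E\big[(\|G\|+\sqrt\kappa)^2\,1_{\{\|G\|>\rho-\sqrt\kappa\}}\big]\le\kappa+\tfrac12$$
for every $x\in\Sigma$. The function
$$R(z):=\sup\{h(x)+\langle g,z-x\rangle:x\in\Sigma,\ g\in K_x\}$$
is convex and $\rho$-Lipschitz, equals $h$ on $\Sigma$, and satisfies $\partial R(x)\supseteq K_x$.

Now let $\Sigma$ be closed under scalar multiplication. The optimal $h$ with $h(0)=0$ form a convex set, which is compact under pointwise convergence by the proof of (i). This set is invariant under the commuting affine maps $h\mapsto h(c\,\cdot)/|c|$, $c\ne0$. By the Markov–Kakutani theorem, some optimal $h$ satisfies $h(cx)=|c|h(x)$. For this $h$ we have $K_{-x}=-K_x$, and $\langle g,x\rangle=h(x)$ for $g\in K_x$. So $R$ is a seminorm. Adding a sufficiently small multiple of $\|\cdot\|$ makes it a norm and keeps the bound $\kappa+1$. □

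### 2.3 Convex complexity and Gaussian matrices

The following consequence of Gordon's theorem is standard [10, 23].

**Proposition 2.1.** *Let $R:\mathbb R^n\to\mathbb R$ be convex, $\bar x\in\mathcal C$, and $J(\partial R(\bar x))\le m_0$. Let $A$ have independent $\mathcal N(0,1)$ entries, and let $u>0$ satisfy*
$$\Delta:=\sqrt{m-1}-\sqrt{m_0}-u>0. \tag{4}$$
*Then, with probability at least $1-e^{-u^2/2}$, problem (1) has a solution whenever $\|\varepsilon\|\le\eta$, and every solution $\hat x$ satisfies*
$$\|\hat x-\bar x\|\le2\eta/\Delta. \tag{5}$$

*Proof.* If $v$ is a unit descent direction of $R$ at $\bar x$, then $\langle g,v\rangle\le0$ for all $g\in\partial R(\bar x)$. Hence $\langle G,v\rangle\le\mathrm{dist}(G,\partial R(\bar x))$, and these directions have Gaussian width at most $\sqrt{m_0}$. By Gordon's theorem [23, Section 3], they all satisfy $\|Av\|\ge\Delta$ with the stated probability. Thus the feasible points with $R(x)\le R(\bar x)$ form a compact set and satisfy (5). □

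## 3 Difference-of-Convex Decomposition

The aim of this section is to dominate the second derivative of a Lipschitz definable function by that of a Lipschitz convex function. We first bound the Hessian by rank-one forms attached to bounded functions. We then produce each such form by placing convex kinks along level sets.

For a definable $\psi:\mathbb R^k\to\mathbb R$, put
$$Q_\psi(x,v):=\frac{\langle\nabla\psi(x),v\rangle^2}{\|\nabla\psi(x)\|}$$
if $\psi$ is $C^1$ near $x$ and $\nabla\psi(x)\ne0$, and put $Q_\psi(x,v):=0$ otherwise. The next proof selects extremal points in each fibre. This device comes from the parametrization arguments of Yomdin [25] and Pila and Wilkie [19].

**Lemma 3.1** (Domination). *Let $f:\mathbb R^k\to\mathbb R^r$ be definable with $\|f\|\le C$. Let $H$ be a definable field of symmetric $k\times k$ matrices that is bounded, with a bound that may depend on the member of the family. Suppose that $\|H(x)v\|\le C\|Df(x)v\|$ for almost every $x$ and all $v$. Then there are boundedly many definable functions $\psi_i$, with $|\psi_i|\le C$, such that*
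$$|v^\top H(x)v|\le C\sum_iQ_{\psi_i}(x,v)\quad\text{for almost every }x\text{ and all }v .$$

*Proof.* We use induction on $k$; the case $k=0$ is void. Almost everywhere on $\{Df=0\}$ we have $H=0$. Split the remaining set according to which entry of $Df$ is largest in absolute value, and apply (O1) to each part. Since $Q_\psi\ge0$, it suffices to treat one open cell $U$.

After relabelling, write $x=(x_1,x')$. We may assume the following on $U$: the map $f$ is $C^1$, the hypothesis holds everywhere, $\lambda:=|\partial_1f_1|>0$ is the largest absolute entry of $Df$, and the fibres in the direction $e_1$ are intervals.

Then $x\mapsto(f_1(x),x')$ is a diffeomorphism of $U$ onto an open set. Write $f=f^*(c,x')$ with $c=f_1(x)$. The choice of the largest entry gives
$$|\partial_cf_i^*|=|\partial_1f_i/\partial_1f_1|\le1. \tag{6}$$

*Step 1: elimination of one direction.* For $v'\in\mathbb R^{k-1}$, let
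$$Lv':=\big(-\langle\nabla_{x'}f_1,v'\rangle/\partial_1f_1,\ v'\big).$$
Then $\|L\|\le\sqrt k$ and $Df\,Lv'=D_{x'}f^*\,v'$. Every $v=(v_1,v')$ equals $\alpha e_1+Lv'$, where $\alpha:=\langle\nabla f_1,v\rangle/\partial_1f_1$.

Put $w:=L^\top He_1$. The hypothesis and the symmetry of $H$ give
$$|H_{11}|+\|w\|\le C\lambda,\qquad |\langle w,v'\rangle|+\|L^\top HLv'\|\le C\|D_{x'}f^*v'\|.$$
Therefore the symmetric matrices $H^\pm:=ww^\top/\lambda\pm L^\top HL$ satisfy $\|H^\pm\|\le C\|H\|$ and
$$\|H^\pm v'\|\le C\|D_{x'}f^*v'\|. \tag{7}$$
We have $2|\alpha\langle w,v'\rangle|\le\lambda\alpha^2+\langle w,v'\rangle^2/\lambda$ and $\lambda\alpha^2\le\sqrt k\,Q_{f_1}(x,v)$. Expanding $v^\top Hv$ now yields
$$\pm v^\top Hv\le C\,Q_{f_1}(x,v)+v'^\top H^\pm(c,x')\,v'. \tag{8}$$

*Step 2: removal of the dependence on $c$.* Fix a sign and a point $x'$ in the projection of $U$. As $c$ varies, the matrices $H^\pm(c,x')$ form a bounded set. Choose among them a basis of their span whose determinant is at least half of the supremum in absolute value. By Cramer's rule, there are $c_1,\dots,c_{k^2}$, with repetitions allowed, such that every $H^\pm(c,x')$ is a combination of the matrices $H^\pm(c_l,x')$ with coefficients in $[-2,2]$. By (O2), the $c_l$ can be taken to be definable functions of $x'$.

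Put $H_l(x'):=H^\pm(c_l(x'),x')$ and $g_l(x'):=f^*(c_l(x'),x')$, both extended by zero. Then
$$v'^\top H^\pm(c,x')v'\le2\sum_l|v'^\top H_l(x')v'|. \tag{9}$$
Almost everywhere on the projection of $U$,
$$Dg_l\,v'=D_{x'}f^*v'+\langle\nabla c_l,v'\rangle\,\partial_cf^* .$$
The first component of $g_l$ is $c_l$ itself. So (6) gives $\|D_{x'}f^*v'\|\le(1+\sqrt r)\|Dg_l\,v'\|$ at the point $(c_l(x'),x')$. By (7), the pair $(g_l,H_l)$ satisfies the hypothesis of the lemma in dimension $k-1$.

Apply the induction hypothesis to each pair, and regard the resulting functions of $x'$ as functions on $\mathbb R^k$. The conclusion follows from (8) and (9). □

Below, $\ell(r)=z+rv$ denotes a line with $\|v\|=1$. For convex $\Psi$, the distribution $(\Psi\circ\ell)''$ is a nonnegative measure. Almost every line misses a given definable set of dimension at most $k-2$, and meets one of dimension at most $k-1$ in a finite set. We write $(\mathrm D_k)$ for the following statement.

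$(\mathrm D_k)$ *For every definable family of $1$-Lipschitz functions $F:\mathbb R^k\to\mathbb R$, there is a constant $\Lambda$ such that each member $F$ admits a $\Lambda$-Lipschitz function $\Psi$ with both $\Psi+F$ and $\Psi-F$ convex.*

**Lemma 3.2** (Kinks). *Let $k\ge1$ and assume $(\mathrm D_{k-1})$.*

(i) *Let $Z\subseteq\mathbb R^k$ be definable of dimension less than $k$. There are a convex $C$-Lipschitz function $\Psi_Z$ and a definable set $Z'$ of dimension at most $k-2$ with the following property. Near each $y\in Z\setminus Z'$, the set $Z$ is a $C^1$ hypersurface with a unit normal $\nu$. For each line through $y$, the measure $(\Psi_Z\circ\ell)''$ has an atom of mass at least $2|\langle\nu(y),v\rangle|$ there.*

(ii) *Let $\psi$ be definable with $|\psi|\le C$. There is a convex $C$-Lipschitz function $\Psi$ such that $(\Psi\circ\ell)''\ge Q_\psi(\ell(r),v)\,dr$ for almost every line.*

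*Proof.* (i) Split the $(k-1)$-dimensional cells of $Z$ according to the largest coordinate of the normal. Decompose each part again, with that coordinate as the chosen one in (O1). A resulting cell of dimension $k-1$ contains no segment in this coordinate direction. After relabelling, it is therefore a graph $x_1=\theta(x')$ over an open cell, with $\|\nabla\theta\|\le\sqrt k$.

Apply Lemma 2.1, and let $Z'$ collect the lower-dimensional cells and the boundaries of the pieces. Near each point of $Z\setminus Z'$, the set $Z$ coincides with one of boundedly many graphs of definable $C$-Lipschitz functions $\theta$ on $\mathbb R^{k-1}$, and $\theta$ is $C^1$ there.

By $(\mathrm D_{k-1})$, there is a $C$-Lipschitz function $\Theta$ with $\Theta\pm\theta$ convex. Hence
$$|x_1-\theta(x')|+\Theta(x')=\max\{x_1+(\Theta-\theta)(x'),\ -x_1+(\Theta+\theta)(x')\}$$
is convex. Along a line through $y$, the two convex functions on the right agree at $y$, and their right derivatives differ by $2|v_1-\langle\nabla\theta,v'\rangle|\ge2|\langle\nu,v\rangle|$. The derivative of their maximum jumps by at least this amount. Summing over the graphs gives $\Psi_Z$.

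(ii) Let $U$ be the open set on which $\psi$ is $C^1$ with nonzero gradient, and let $Z_c:=U\cap\{\psi=c\}$. These sets form a definable family. For $\delta=2^{-i}$, put
$$\Psi^\delta:=\delta\sum_{c\in\delta\mathbb Z,\ Z_c\ne\emptyset}\big(\Psi_{Z_c}-\Psi_{Z_c}(0)\big).$$
Since $|\psi|\le C$, these functions are $C$-Lipschitz. A subsequence converges locally uniformly to a convex function $\Psi$.

Almost every line misses $Z_c'$ for all dyadic $c$. On such a line, consider the open set of $r$ with $\ell(r)\in U$ and $(\psi\circ\ell)'(r)\ne0$. There, (i) gives
$$(\Psi^\delta\circ\ell)''\ \ge\ \delta\sum_{r:\ \psi(\ell(r))\in\delta\mathbb Z}|\langle\nu(\ell(r)),v\rangle|\;\mathrm{Dirac}_r ,\qquad \nu=\nabla\psi/\|\nabla\psi\| .$$
Locally, the right side is a Riemann sum in the variable $c=\psi(\ell(r))$. It converges weakly to $|\langle\nu,v\rangle|\,|\langle\nabla\psi,v\rangle|\,dr=Q_\psi\,dr$. At all other $r$ we have $Q_\psi=0$. □

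**Theorem 3.1** (Decomposition). *The statement $(\mathrm D_k)$ holds for every $k$. In particular, every Lipschitz definable function on $\mathbb R^k$ is a difference of two Lipschitz convex functions.*

*Proof.* The case $k=0$ is trivial. Assume $(\mathrm D_{k-1})$, and let $F$ be a member of the family. By (O1), $F$ is $C^2$ outside a closed definable set $Z$ of dimension less than $k$.

*The smooth part.* Apply Lemma 3.1 to $f=\nabla F$ and $H=\nabla^2F\cdot1_{\{\|\nabla^2F\|\le M\}}$, both set to zero on $Z$. Here $M$ is one more parameter of the family, so the constants do not depend on it. By Lemma 3.2(ii), there are convex $C$-Lipschitz functions $\Psi_M$, $M\in\mathbb N$, with $\Psi_M(0)=0$ and
$$(\Psi_M\circ\ell)''\ge|v^\top\nabla^2F\,v|\;1_{\{\|\nabla^2F\|\le M\}}\,dr$$
for almost every line. A locally uniform limit $\Psi_\infty$ of a subsequence satisfies $(\Psi_\infty\circ\ell)''\ge|v^\top\nabla^2F\,v|\,dr$ for almost every line.

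*The jumps.* Enlarge the set $Z'$ of Lemma 3.2(i), keeping its dimension at most $k-2$, so that $F|_Z$ is $C^1$ near each point of $Z\setminus Z'$. Let $y\in Z\setminus Z'$. Choose a $C^1$ curve $\zeta$ in $Z$ with $\zeta(0)=y$ and $\zeta'(0)=v-\langle\nu,v\rangle\nu$. Then $F\circ\zeta$ is differentiable at $0$, and
$$|F(y+rv)-F(\zeta(r))|\le|\langle\nu,v\rangle|\,|r|+o(r).$$
So the derivative of $F$ along the line jumps by at most $2|\langle\nu,v\rangle|$ at $y$.

*Conclusion.* Almost every line misses $Z'$ and meets $Z$ in a finite set. On such a line, $(F\circ\ell)'$ is bounded and, by definability, piecewise monotone. Hence $(F\circ\ell)''$ is the sum of $v^\top\nabla^2F\,v\,dr$ and the jumps just estimated. With $\Psi:=\Psi_\infty+\Psi_Z$, the functions $\Psi\pm F$ are therefore convex on almost every line. By continuity they are convex on every line. Their average $\Psi$ is convex too, and $F=(\Psi+F)-\Psi$. □

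**Remark 3.1.** The function $\Psi$ is obtained as a limit and is not claimed to be definable. The induction does not require it to be.

## 4 Recovery Analysis

Four lemmas precede the main theorem. The first two cut a tame model into polynomially many sets of convex complexity $O(k)$. The last two merge these sets at logarithmic cost.

**Lemma 4.1** (Graphs). *Let $x:\mathbb R^k\to\mathbb R^n$ be a map whose coordinates belong to a fixed definable family. Suppose that $k$ of the coordinates are $\epsilon t_1,\dots,\epsilon t_k$ for some $\epsilon>0$. Then the image of $x$ is covered by at most $Cn^{2k}$ sets of the form*
$$\Gamma=\{z\in\mathbb R^n:z_j=F_j(z_I)\text{ for all }j\notin I\},\qquad |I|\le k, \tag{10}$$
*where the $F_j$ are $C$-Lipschitz functions from finitely many definable families that do not depend on $n$.*

*Proof.* We use induction on $k$. For $k=0$ the image is a point. Call $t$ *regular* if every $x_j$ is $C^1$ near $t$.

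For $|I|=k$ and $j\notin I$, let $T_{I,j}$ be the set of $t$ such that $x_I$ and $x_j$ are $C^1$ near $t$, the matrix $Dx_I(t)$ is invertible, and $dx_j=\sum_{i\in I}c_i\,dx_i$ at $t$ with all $|c_i|\le1$. These sets belong to one definable family, since each involves only $k+1$ coordinates.

The fibres of $x_I$ on $T_{I,j}$ are discrete, and so have bounded size by (O1). Ordering each fibre lexicographically splits $T_{I,j}$ into boundedly many sets on which $x_I$ has a definable inverse $t(\cdot)$. Decompose the domain of this inverse into cells on which it is $C^1$. On each cell, $x_j\circ t$ has differential of norm at most $\sqrt k$. By Lemma 2.1, $T_{I,j}$ is a union of boundedly many sets $T_{I,j,l}$ on which $x_j=F_{I,j,l}(x_I)$, with $F_{I,j,l}$ definable and $C$-Lipschitz on $\mathbb R^k$.

At a regular $t$, the matrix $Dx(t)$ has rank $k$. Choose $I$ maximizing $|\det Dx_I(t)|$. By Cramer's rule, $t\in T_{I,j}$ for all $j\notin I$. The membership pattern of $t$ in the sets $(T_{I,j,l})_{j,l}$ therefore determines a set (10) that contains $x(t)$. There are at most $n^k$ choices of $I$, and by (O4) each has at most $Cn^k$ patterns.

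The points that are not regular lie in at most $Cn$ cells of dimension less than $k$, each defined from a single coordinate $x_j$. A cell of dimension $q$ lies in the image of a definable section $\iota:\mathbb R^q\to\mathbb R^k$ of a coordinate projection. The maps $x\circ\iota$ satisfy the hypothesis with $q$ in place of $k$, for a family independent of $n$. By induction they contribute at most $Cn\cdot n^{2(k-1)}$ further sets. □

**Lemma 4.2** (Local regularizers). *Let $\Gamma$ be as in (10). Suppose that for each $j\notin I$ there is a function $\Psi_j$ such that $\Psi_j\pm F_j$ are convex and $\Lambda$-Lipschitz. Put $\tau:=\sqrt{2\ln(6n^3)}$. Then $\Gamma$ is a union of at most $(1+2\tau n\Lambda)^k$ sets of convex complexity at most $2k+4$.*

*Proof.* Consider the convex function
$$W(z):=\tau\sum_{j\notin I}\max\{z_j+(\Psi_j-F_j)(z_I),\ -z_j+(\Psi_j+F_j)(z_I)\}.$$
Fix $z\in\Gamma$. Both terms of each maximum are active at $z$. Choose $p_j^\pm\in\partial(\Psi_j\pm F_j)(z_I)$, regarded as vectors supported on $I$, and put
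$$c(z):=\frac\tau2\sum_{j\notin I}(p_j^-+p_j^+),\qquad V:=\mathrm{span}\Big\{e_j+\tfrac12(p_j^--p_j^+):j\notin I\Big\}.$$
The space $V$ has codimension $|I|$. The coefficients of a vector $g\in V$ in the displayed basis are its own coordinates $g_j$. Hence
$$\partial W(z)\supseteq c(z)+B,\qquad B:=\{g\in V:\|g\|_\infty\le\tau\}.$$
The event $E:=\{\|\Pi_VG\|_\infty>\tau\}$ has probability at most $2ne^{-\tau^2/2}=1/(3n^2)$. Approximate $G$ by $\Pi_VG$ outside $E$ and by $0$ on $E$. Since $\mathbb E\|G\|^4\le3n^2$, this gives
$$J(B)\le k+\mathbb E[\|G\|^21_E]\le k+1 .$$

The vector $c(z)$ lies in the ball of radius $\tau n\Lambda$ in $\mathbb R^I$. Cover this ball by at most $(1+2\tau n\Lambda)^k$ unit balls. On the set of $z\in\Gamma$ for which $c(z)$ lies in the unit ball centred at $c_0$, use the function $h:=W-\langle c_0,\cdot\rangle$. It satisfies $J(\partial h(z))\le2J(B)+2\le2k+4$. □

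The next proof follows the transport approach to Gaussian and Brunn–Minkowski inequalities [11, 16]. It uses Caffarelli's contraction theorem [6] in the following form. If $K$ is closed and convex with $\gamma(K)>0$, then there is a $1$-Lipschitz gradient $T:\mathbb R^n\to K$ of a convex function that pushes $\gamma$ to $\gamma(\cdot\cap K)/\gamma(K)$. With $\rho$ denoting the Gaussian density, the Jacobian equation [16] reads
$$\gamma(K)\,\rho(g)=\rho(Tg)\det DT(g)\quad\text{for almost every }g. \tag{11}$$

**Lemma 4.3** (Gain of measure). *Let $K,L$ be nonempty closed convex sets with $\gamma(K)>0$, and let $0<\theta<1$. Then*
$$\gamma\big(\theta K+2(1-\theta)L\big)\ge\gamma(K)\exp\Big(\frac{1-\theta}2J(K)-\Big(2+\ln\frac1\theta\Big)J(L)\Big).$$

*Proof.* Put $p:=G-\Pi_{2L}G$ and $q:=G-\Pi_LG$. Since $2\Pi_LG\in2L$, the projection inequality gives $\langle p,G-2q+p\rangle\le0$. Thus
$$\langle p,G\rangle\le2\langle p,q\rangle-\|p\|^2\le\|q\|^2 .$$
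The matrix $Y:=D\Pi_{2L}$ is symmetric with $0\preceq Y\preceq I$. Gaussian integration by parts gives $\mathbb E\langle p,G\rangle=\mathbb E\,\mathrm{tr}(I-Y)\ge0$. Consequently,
$$\mathbb E\,\mathrm{tr}(I-Y)\le J(L),\qquad \mathbb E\|p\|^2\le4J(L). \tag{12}$$

Let $T_\theta:=\theta T+(1-\theta)\Pi_{2L}$ and $Z_r:=r\,DT+(1-r)Y$. By (11), $DT\succ0$ almost everywhere, and $\ln\det DT$ is integrable. So is $\ln\det Z_\theta$, because $\theta\,DT\preceq Z_\theta\preceq I$. The map $T_\theta$ is monotone, and hence injective on the set where its derivative $Z_\theta$ is positive definite. The area formula, (11) and Jensen's inequality give
$$\ln\frac{\gamma(\theta K+2(1-\theta)L)}{\gamma(K)}\ge\mathbb E\Big[\frac{\|TG\|^2-\|T_\theta G\|^2}2+\ln\frac{\det Z_\theta}{\det Z_1}\Big].$$
Write $\Omega(Z):=\mathrm{tr}\,Z-\ln\det Z$. After integration by parts, the right side equals
$$\tfrac12\,\mathbb E\big[\|TG-G\|^2-\|T_\theta G-G\|^2\big]+\mathbb E\big[\Omega(Z_1)-\Omega(Z_\theta)\big]. \tag{13}$$

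By convexity of the squared norm, $TG\in K$ and (12), the first term of (13) is at least $\frac{1-\theta}2(J(K)-4J(L))$. For the second term, the inequality $Z_r^{-1}\succeq2I-Z_r$ yields
$$r\frac{d}{dr}\Omega(Z_r)=\mathrm{tr}\big((I-Z_r^{-1})(Z_r-Y)\big)\ge\mathrm{tr}\big(Z_r(I-Y)\big)-\mathrm{tr}(I-Y)\ge-\mathrm{tr}(I-Y).$$
Integrating over $[\theta,1]$ and using (12), we find that the second term is at least $-\ln(1/\theta)J(L)$. □

**Lemma 4.4** (Merging). *If $\kappa(\Sigma_i)\le M$ for all $i\in[P]$, then $\kappa(\bigcup_i\Sigma_i)\le\beta:=\frac94\ln P+10M$.*

*Proof.* By Lemma 2.2(i), it suffices to treat a finite subset $X$ of the union, and there are functions $h_i$ on $\Sigma_i$ with $J(\partial h_i(x))\le M$.

Let $\mu$ be a probability vector on $X$ with positive entries. There is a function $h$ on $X$ whose cells $K_x:=\partial h(x)$ satisfy $\gamma(K_x)=\mu_x$; see [2]. Indeed, the convex function
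$$h\mapsto\mathbb E\max_{x\in X}(\langle G,x\rangle-h(x))+\sum_x\mu_xh(x)$$
is coercive modulo constants, and its partial derivatives are $\mu_x-\gamma(K_x)$.

Fix $i$ and $\theta=1/9$. For distinct $x,y\in X\cap\Sigma_i$, the functional $\langle\cdot,x-y\rangle$ is at least $h(x)-h(y)$ on $K_x$ and at most this value on $K_y$. The same holds for $h_i$. So the sets $\theta K_x+2(1-\theta)\partial h_i(x)$, for $x\in X\cap\Sigma_i$, are pairwise separated by hyperplanes, and their measures sum to at most $1$. Applying Lemma 4.3 and summing over $i$ gives
$$\sum_{x\in X}\mu_x\,e^{4J(K_x)/9}\le P\,e^{(2+\ln9)M}.$$
By Jensen's inequality,
$$\sum_{x\in X}\mu_xJ(\partial h(x))\le\beta. \tag{14}$$

Let $\mathcal U$ be the set of $y\in\mathbb R^X$ for which some $h$ has $J(\partial h(x))<y_x$ for all $x$. This set is nonempty, open, convex and closed under increasing coordinates. Suppose that $(\beta+\delta)\mathbf 1\notin\mathcal U$ for some $\delta>0$. By separation, there is a probability vector $\pi$ with $\langle\pi,y\rangle\ge\beta+\delta$ for all $y\in\mathcal U$. Apply (14) to $\mu=(1-r)\pi+r\mathbf 1/|X|$. It follows that $\beta+\delta\le\beta/(1-r)$, which is false for small $r>0$. Hence $\kappa(X)\le\beta$. □

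**Theorem 4.1** (Exact and stable recovery). *Let $k\ge1$, and let $\varphi:\mathbb R^k\times\mathbb R^p\to\mathbb R$ be definable in an o-minimal expansion of the real field. There is a constant $C_\varphi$ with the following property. Let $n,P\ge1$, let $\Sigma\subseteq\mathbb R^n$ be a nonempty subset of a union of $P$ models $\Sigma(\varphi;a)$, and put*
$$m_0:=7k\ln n+3\ln P+C_\varphi .$$
*Then there is a convex function $R:\mathbb R^n\to\mathbb R$, depending only on $\Sigma$, such that*
$$J(\partial R(x))\le m_0\quad\text{for all }x\in\Sigma .$$
*If $\Sigma$ is closed under multiplication by real scalars, then $R$ can be chosen to be a norm.*

*Consequently, let $\mathcal C$ be closed and convex, fix $\bar x\in\Sigma\cap\mathcal C$, let $A$ have independent $\mathcal N(0,1)$ entries, and let $m$ and $u>0$ satisfy (4). With probability at least $1-e^{-u^2/2}$, the solutions of (1) satisfy (5) whenever $\|\varepsilon\|\le\eta$. In particular, $\bar x$ is the unique solution when $\eta=0$.*

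*Proof.* For $\epsilon>0$, append the coordinates $\epsilon t_1,\dots,\epsilon t_k$ to each of the $P$ parametrizations. Let $\Sigma_\epsilon\subseteq\mathbb R^{n+k}$ be the union of the resulting images. All coordinates belong to one definable family that depends only on $\varphi$, with $a_j$ and $\epsilon$ as parameters.

By Lemma 4.1, $\Sigma_\epsilon$ is covered by at most $CPn^{2k}$ graphs of the form (10). By Theorem 3.1, these graphs satisfy the hypothesis of Lemma 4.2 with a constant $\Lambda$ that depends only on $\varphi$. Hence $\Sigma_\epsilon$ is covered by at most $CPn^{3k}(\ln(en))^{k/2}$ sets of convex complexity at most $2k+4$. Lemma 4.4 gives
$$\kappa(\Sigma_\epsilon)\le\tfrac{27}4k\ln n+\tfrac98k\ln\ln(en)+\tfrac94\ln P+C\le m_0-1$$
for a suitable $C_\varphi$ that is independent of $\epsilon$.

Every point of $\Sigma\times\{0\}$ is a limit of points of $\Sigma_\epsilon$ as $\epsilon\to0$. So $\kappa(\Sigma)\le m_0-1$, by Lemma 2.2(i) and (3). Lemma 2.2(ii) and Proposition 2.1 complete the proof. □

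For the lower bound we use the statistical dimension $\delta(D):=\mathbb E\|\Pi_DG\|^2$ of a closed convex cone $D$. By [1, Theorem 7.1], if $\delta(D)\to\infty$ and $m\le(1-c)\delta(D)$ for a fixed $c>0$, then $\ker A\cap D\ne\{0\}$ with probability tending to one. The argument below is the usual one for sparse vectors.

**Proposition 4.1.** *For each $k\ge1$ there are a semialgebraic $\varphi$ and models $\Sigma(\varphi;a)\subseteq\mathbb R^n$, $n=kd$, with the following property. For any convex functions $R:\mathbb R^n\to\mathbb R$, there are model points $\bar x$ such that, for fixed $\xi>0$ and $m\le(2-\xi)k\ln n$, the probability that $\bar x$ is the unique solution of (1) with $\mathcal C=\mathbb R^n$ and $\eta=0$ tends to zero as $d\to\infty$.*

*Proof.* Let $\varphi(t,(i,l)):=1_{\{t_i=l\}}$, sampled at $(i,l)\in[k]\times[d]$. The model contains the set $X$ of $0$–$1$ vectors with exactly one nonzero entry in each of the $k$ blocks. Let $\bar x$ maximize $R$ on $X$. Then $R\le R(\bar x)$ on the convex hull of $X$. So recovery fails whenever $\ker A$ meets $D:=\mathrm{cone}(X-\bar x)$ nontrivially.

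Put $q:=\lceil\ln d\rceil$. Let $z$ have the value $1/q$ at the $q$ largest entries of $G$ in each block, and $0$ elsewhere. Then $z-\bar x\in D$, $\|z-\bar x\|^2\le k(1+1/q)$, and $\mathbb E\langle G,z-\bar x\rangle=(1-o(1))k\sqrt{2\ln d}$. Hence $\delta(D)\ge(2-o(1))k\ln n$. □

**Remark 4.1.** Tameness cannot be replaced by the Lipschitz assumption used for nonconvex decoders in [5]. Visit the vertices of the box $\prod_{j\le n}[0,4^{-j}]$ in Gray code order, changing coordinate $j$ exactly $2^{j-1}$ times. This gives a curve of length at most $1/2$. At a vertex where a convex $R$ is largest, the descent cone contains an orthant, whose statistical dimension is $n/2$.

## 5 Applications

### 5.1 Mix sparse signals with nonlinear group profiles

Let $[n]$ be divided into $N$ groups of size $d$. Attach to each group a model (2) in $\mathbb R^d$, with a common definable $\varphi$. For $1\le S\le N$ and $1\le s\le Sd$, let $\mathcal M_\varphi$ consist of the vectors that vanish outside some $S$ groups and agree on each of these groups with a vector of its model, except at $s$ entries in total. For $\varphi=0$, this is the mix sparse set $\mathcal M$ of [14]. In the following bound, $N,d,S$ and $s$ may all grow.

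**Corollary 5.1.** *There is a convex function $R$ for which the recovery guarantee of Theorem 4.1 holds at each fixed $\bar x\in\mathcal M_\varphi\cap\mathcal C$, with*
$$m_0=\tfrac94\Big(S\ln\frac{eN}S+s\ln\frac{eSd}s\Big)+10\big(s+S(7k\ln d+C_\varphi)\big)+1 .$$

*Proof.* There are $\binom NS\binom{Sd}s$ choices of the active groups and the exceptional entries. For each choice, the signals form a product of $\mathbb R^s$, at most $S$ tame models with at most $d$ coordinates each, and a zero block. By (3) and Theorem 4.1, this product has convex complexity at most $s+S(7k\ln d+C_\varphi)$. Now apply Lemma 4.4, Lemma 2.2(ii) and Proposition 2.1. □

### 5.2 Signed mixtures without separation

**Corollary 5.2.** *Let $K:\mathbb R^q\times\mathbb R^p\to\mathbb R$ be definable, and let $s\ge1$. For any $a_1,\dots,a_n\in\mathbb R^p$, there is a norm $R$ on $\mathbb R^n$ for which the recovery guarantee of Theorem 4.1 holds, with $m_0=7s(q+1)\ln n+C_{K,s}$, at each fixed signal in $\mathcal C$ of the form*
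$$\bar x_j=\sum_{i=1}^sc_iK(z_i,a_j),\qquad c_i\in\mathbb R,\ z_i\in\mathbb R^q .$$

*Proof.* These signals form a model (2) with $k=s(q+1)$, and the model is closed under scalar multiplication. □

This covers Gaussians with unknown centres and widths, rational kernels, real exponentials and splines with free knots. The coefficients may have either sign, the $z_i$ may be arbitrarily close, and the sampling points are unrestricted. The data are Gaussian measurements of the sample vector $\bar x$, and (5) bounds the error in $\bar x$ rather than in the parameters. In the same measurement model, [7] obtained $O(s\ln^2n)$ measurements for complex exponentials on a uniform grid. That result is not contained in ours, because the sine function on the whole line is not definable in any o-minimal structure.

## 6 Conclusions

For a fixed definable $\varphi$ with $k$ parameters, one convex regularizer recovers each fixed signal of the sampled model from $O(k\ln n)+O_\varphi(1)$ Gaussian measurements. The order $k\ln n$ is optimal over this class. The proof rests on the fact that Lipschitz definable functions are differences of Lipschitz convex functions, uniformly in families. It remains open to bound $C_\varphi$ explicitly, to close the gap between the factors $2$ and $7$, to recover all signals simultaneously at the same rate, and to determine when the regularizer can be evaluated efficiently.
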